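\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{A Moment Law for Timely Gossiping with \\ File Slicing and Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary push gossip network with fixed call probabilities. A file is replaced by an independent new version in every time slot, and each call carries a $1/\ell$ fraction of a file, not counting headers. We determine, up to universal constants, the least average version age that a protocol can guarantee to all users. It is $\max_v(\E[T_v^\ell])^{1/\ell}/\ell$, where $T_v$ is the age of information of user $v$ under \emph{unsliced} Poisson gossip on the same network. Random linear coding attains this age, and the converse allows nonlinear codes, coding across versions and advance knowledge of all calls. When all users follow files from $r$ sources, the law holds up to a further factor $1+(\ln r)/\ell$, which some networks require. For uniform gossip on any connected vertex-transitive graph, we show that $k$ files generated at nodes of the graph have optimal age $\Theta(k+R/\ell)$, where $R$ is the expected time to spread one rumor. This rests on a tail bound for first-passage percolation whose constants do not depend on the degree.
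\end{abstract}

\section{Introduction}

In a gossip network, nodes pass information to randomly chosen neighbors without central coordination. When the information keeps changing, performance is measured by the \emph{version age}, the number of versions by which a node lags behind the source. If files are sent whole, the age is $\Theta(\log n)$ on a complete graph of $n$ nodes \cite{Yates}. With a source that updates all nodes uniformly, it is $\Theta(\sqrt n)$ on a ring and $\Theta(n^{1/3})$ on a grid \cite{BBU,SU,MM}. On a general network, the age of information is distributed as a first-passage time \cite{MM}.

Kaswan and Ulukus \cite{KU} showed that sending whole files is not optimal. On the complete graph, they obtain $O(1)$ age by slicing a file into order $\log n$ pieces and running the INTERLEAVE protocol of \cite{SHM} in cycles. They also obtain $O(n)$ age for $n$ files with the random linear coding (RLC) protocol of \cite{DMC}. These are upper bounds for one topology. They raise the question of how fresh a given network can be kept by any form of slicing and coding, and how many slices this takes.

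The closest results for other topologies concern the delivery of a fixed set of $K$ messages. Haeupler \cite{Haeupler} bounds the stopping time of RLC by the tail of a faulty flooding process. On the complete graph and in several other models, he obtains $O(K+R)$ rounds, where $R$ is the time for one message, and calls this \emph{perfect pipelining}. It fails on graphs with bottlenecks \cite{BAL}. For two-way exchanges, \cite{ABCL} gives $O(d(K+\log n+\mathrm{diam}))$ rounds on graphs of maximum degree $d$, which is order optimal for bounded $d$. When the transmission opportunities are fixed, the optimal coded delivery time is given by cuts in the time-expanded graph \cite{ACLY,EGP}. Under gossip these cuts are random, and the difficulty is to evaluate them.

In this work, we determine the order of the optimal worst-user age for push gossip with fixed call probabilities and one independent version per slot. For a single file, on every network and for every number of slices $\ell$, it is the $L^\ell$ norm of the unsliced age divided by $\ell$ (Theorem~\ref{thm:single}). For files from $r$ sources, all wanted by all users, a similar law holds up to a factor $1+(\ln r)/\ell$ that cannot be removed (Theorem~\ref{thm:multi}). For uniform gossip on a connected vertex-transitive graph of any degree, $k$ files generated in the graph have optimal age $\Theta(k+R/\ell)$, and RLC pipelines perfectly (Theorem~\ref{thm:sym}). Both scalings of \cite{KU} are special cases. On all these graphs, a single file can be kept at $O(1)$ age if and only if $\ell=\Omega(R)$.

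Our protocol combines the cycles of \cite{KU} with RLC, and we analyze it by the projection method of \cite{Haeupler}. The new ingredients are a converse that matches it on every network, and a degree-free tail bound for passage times on vertex-transitive graphs (Theorem~\ref{thm:tail}).

\section{Gossiping with a Single File}\label{sec:single}

The network has a finite node set $V$, a source $0$, and a nonempty set $U\subseteq V\setminus\{0\}$ of \emph{users}. Any other nodes act as relays. A file has $\ell b$ bits and a packet has a payload of $b$ bits. As in \cite{KU}, a packet takes one \emph{minislot} and a time slot consists of $\ell$ minislots. Minislot $t$ runs from time $t$ to time $t+1$.

In each minislot, node $x$ calls node $y\ne x$ with probability $p_{xy}$, where $\sum_yp_{xy}\le1$, and pushes one packet to it. Calls are independent across nodes and minislots. A node may receive several packets in a minislot and can use them from the next one. Every user is reachable from the source along links with $p_{xy}>0$.

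Version $j\ge0$ appears at the source at time $j\ell$, and the versions are independent uniform strings. This is the fastest update pattern allowed in \cite{KU}. Our upper bounds also hold if some slots have no update.

We allow a very wide class of protocols. Let $\Omega$ consist of all past and future calls and any shared randomness. It is independent of the file contents. A payload may be any function of $\Omega$ and of the sender's \emph{data}, meaning the payloads it has received and the versions that have appeared at it. In particular, headers such as coding coefficients are free. A node \emph{holds} a version if $\Omega$ and its data determine that version. The version age $X^v_t$ is $\lfloor t/\ell\rfloor$ minus the index of the latest version held by $v$ at time $t$, with index $-1$ if there is none. The optimal age is
\begin{align}
\Delta^*=\inf_{\text{protocols}}\ \max_{v\in U}\ \limsup_{t\to\infty}\frac1t\sum_{i<t}\E[X_i^v].
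\end{align}

Give each link $(x,y)$ an independent exponential weight $\omega_{xy}$ of rate $p_{xy}$. Let $T_{u,v}$ be the least weight of a directed path from $u$ to $v$, and let $T_{S,v}=\min_{u\in S}T_{u,v}$. By \cite[Thm.~2]{MM}, $T_{0,v}$ is distributed as the stationary age of information at $v$ when whole files are gossiped at Poisson rates $p_{xy}$. We write $\|T\|_q=(\E[T^q])^{1/q}$.

\begin{theorem}\label{thm:single}
For every such network and every $\ell\ge1$,
\begin{align}
\frac{M}{8\ell}\le\Delta^*\le\frac{201M}{\ell},\qquad M=\max_{v\in U}\|T_{0,v}\|_\ell .
\end{align}
The upper bound is achieved by binary RLC run in cycles.
\end{theorem}

We first describe the growth process used in all the proofs. For a nonempty $A\subseteq V$, let $B_s$ be the set of nodes with a path of weight at most $s$ into $A$. Write $A+y=A\cup\{y\}$. By memorylessness, $B_s$ is a Markov chain that starts at $A$ and has transition rates
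\begin{align}
A\to A+y:\qquad\lambda_y(A)=\sum_{x\in A}p_{yx},\quad y\notin A.
\end{align}
It is increasing in its initial set, which is $\{v\}$ unless stated otherwise. Let $\sigma$ be its entrance time into a family of sets closed under taking supersets. Restarting the chain gives
\begin{align}\label{eq:restart}
\Prob(\sigma>s+s')\le\Prob(\sigma>s)\,\Prob(\sigma>s').
\end{align}
In particular, $\Prob(\sigma>s)\le\frac12$ implies $\E[\sigma]\le2s$. Throughout, $\mathcal E$ is a unit exponential variable, so $q/e\le\|\mathcal E\|_q\le q$ for integers $q\ge1$.

The next lemma defines a gain from adding a node to $B_s$. It shows that large gains occur at a low rate, and that gains shrink as the set grows. The second part is an analogue of the correlation inequality of van den Berg and Kahn \cite{vdBK}; see also \cite[Eq.~(17)]{BHK}. We give a direct proof.

\begin{lemma}\label{lem:pot}
Let $\kappa:2^V\to[0,\infty)$ be nonincreasing and satisfy $\kappa(A)+\kappa(A')\le\kappa(A\cup A')+\kappa(A\cap A')$. Define
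\begin{align}
h(A)&=\E\Big[\exp\int_0^\infty\kappa(B_s)\,ds\ \Big|\ B_0=A\Big],\\
g_y(A)&=\ln h(A)-\ln h(A+y).
\end{align}
If $h(\{v\})<\infty$, then whenever $v\in A\subseteq A'$,
\begin{align}
&\sum_{y\notin A}\lambda_y(A)\min\{1,g_y(A)\}\le2\kappa(A),\label{eq:drift}\\
&0\le g_y(A')\le g_y(A)\quad\text{for all }y.\label{eq:sub}
\end{align}
\end{lemma}

\begin{Proof}
All sets below contain $v$. The function $h$ is nonincreasing, finite and at least $1$. For a link $e=(y,x)$, let $A^e=A+y$ if $x\in A$, and $A^e=A$ otherwise. Conditioning on the first jump gives
\begin{align}\label{eq:first}
\sum_ep_e\Big(1-\frac{h(A^e)}{h(A)}\Big)=\kappa(A).
\end{align}
If no link enters $A$, finiteness forces $\kappa(A)=0$ and $h(A)=1$, so this still holds. Since $\min\{1,g\}\le2(1-e^{-g})$ for $g\ge0$, we obtain (\ref{eq:drift}).

We claim that, for all sets $A,A'$, nested or not,
\begin{align}
\Phi(A,A')=\frac{h(A)h(A')}{h(A\cup A')h(A\cap A')}\le1.
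\end{align}
Suppose not, and take a maximizer of $\Phi$ with $|A|+|A'|$ as large as possible. Some link has $A^e\ne A$. Indeed, otherwise $h(A)=h(A\cup A')=1$, which gives $\Phi\le1$.

For a link $e=(y,x)$, let $\rho,\rho',\rho_\cup,\rho_\cap$ be the ratios in (\ref{eq:first}) for the sets $A$, $A'$, $A\cup A'$, $A\cap A'$. If $x\in A$, then $A^e\cup A'=(A\cup A')^e$ and $A^e\cap A'\supseteq A\cap A'$. Hence $\Phi(A^e,A')\ge\Phi(A,A')\rho/\rho_\cup$. By maximality, $\rho\le\rho_\cup$, strictly if $A^e\ne A$. Likewise, $\rho'\le\rho_\cup$ if $x\in A'$. We deduce that
\begin{align}\label{eq:four}
\rho+\rho'\le\rho_\cup+\rho_\cap,\quad\text{strictly if }A^e\ne A.
\end{align}
If $x\notin A\cap A'$, this is immediate, since a set that omits $x$ has ratio $1$. If $x\in A\cap A'$, then $\Phi(A^e,A'^e)=\Phi(A,A')\rho\rho'/(\rho_\cup\rho_\cap)$. So $\rho\rho'\le\rho_\cup\rho_\cap$, strictly if $A^e\ne A$. Also $(\rho_\cup-\rho)(\rho_\cup-\rho')\ge0$ gives $\rho+\rho'\le\rho_\cup+\rho\rho'/\rho_\cup$, and (\ref{eq:four}) follows.

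Summing (\ref{eq:four}) with weights $p_e$ and using (\ref{eq:first}) yields $\kappa(A)+\kappa(A')>\kappa(A\cup A')+\kappa(A\cap A')$, a contradiction. Finally, for $A\subseteq A'$ and $y\notin A'$, the bound $\Phi(A+y,A')\le1$ is (\ref{eq:sub}). For $y\in A'$, we have $g_y(A')=0$.
\end{Proof}

\subsection{A Lower Bound for All Protocols}

A \emph{chain} is a sequence of calls $x_0\to x_1\to\cdots\to x_j$ made in strictly increasing minislots. We show that a large $q$th moment produces a small set of calls that meets every chain. Inequalities of this kind, between the probability of an event and the number of changes needed to cause it, are familiar in percolation \cite{GP}.

\begin{lemma}\label{lem:cut}
Let $v\notin S$ be reachable from $S$, let $q\ge1$, and put $w=\lfloor\|T_{S,v}\|_q/4\rfloor$. In a fixed window of $w$ minislots, let $F$ be the least size of a set of calls that meets every chain from $S$ to $v$. Then $\E[\min\{F,q\}]\le q/2$.
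\end{lemma}

\begin{Proof}
The variable $T=T_{S,v}$ is a finite mixture of sums of independent exponentials. So there is a $\theta>0$ with $\E[e^{\theta T}]=e^q$. The inequality $z^q\le(q/e)^qe^z$ gives $\theta\|T\|_q\le q$. Apply Lemma~\ref{lem:pot} with $\kappa(A)=\theta\,\mathbf 1\{A\cap S=\emptyset\}$. Then $\ln h(\{v\})=q$, and $\ln h(A)=0$ if $A$ meets $S$.

Reveal the window backward in time, starting from $A_0=\{v\}$. In step $i$, consider each call in the $i$th last minislot from a node $y\notin A_{i-1}$ into $A_{i-1}$. If $g_y(A_{i-1})>1$, \emph{mark} the call. Otherwise add $y$ to the set. Let $A_i$ be the resulting set, and put
\begin{align}
Y=\#\{\text{marked calls}\}+\ln h(A_0)-\ln h(A_w).
\end{align}
By (\ref{eq:sub}), each call considered in step $i$ contributes at most $\min\{1,g_y(A_{i-1})\}$ to $Y$. The calls in that minislot are independent of $A_{i-1}$, so (\ref{eq:drift}) gives $\E[Y]\le2\theta w\le q/2$.

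If $A_w$ meets $S$, then $Y\ge q$. Otherwise $F\le Y$, because a chain to $v$ without marked calls has all its nodes in $A_w$. In both cases $\min\{F,q\}\le Y$.
\end{Proof}

\begin{Proof}[Proof of the lower bound in Theorem~\ref{thm:single}]
Fix a user $v$. Apply Lemma~\ref{lem:cut} with $S=\{0\}$ and $q=\ell$ to the window ending at time $t\ge w$. Call a version \emph{new} if it appears at one of the times $t-w,\dots,t$. The number $N_t$ of new versions has time average $(w+1)/\ell$. Let $J$ be the number of them that $v$ holds at time $t$.

Condition on $\Omega$ and on all versions that are not new. Choose $F$ calls that meet every chain, and let $\Gamma$ be their payloads. By induction over the window, a node that has not been reached from $S$ by a chain avoiding these calls has data determined by $\Gamma$. This applies to $v$, so $J$ is a function of $\Gamma$. A value of $\Gamma$ that determines $J$ new versions has probability at most $2^{-J\ell b}$. Hence the conditional mean of $J\ell b$ is at most $H(\Gamma)\le Fb$, and
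\begin{align}\label{eq:info}
\E[J\mid\Omega]\le F/\ell .
\end{align}
Thus $\Prob(J\ge1)\le\E[\min\{F,\ell\}]/\ell\le\frac12$. If $J=0$, then $X^v_t\ge N_t$. The average age of $v$ is therefore at least $(w+1)/(2\ell)\ge\|T_{0,v}\|_\ell/(8\ell)$.
\end{Proof}

\subsection{An Achievable Gossiping Protocol: RLC in Cycles}

Following \cite{KU}, divide time into cycles of $c$ minislots, where $c$ is a multiple of $\ell$. When a cycle starts, the source slices its latest version and all nodes stop forwarding earlier packets. On each call, a node sends a uniformly random binary linear combination of what it has from the current cycle. Nodes need only a common clock and the value of $c$.

Suppose that $v$ decodes in each cycle with probability at least $\frac12$. Cycles are independent, so the last successful complete cycle lies at most two cycles back on average. Adding the current cycle gives
\begin{align}\label{eq:cycle}
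\E[X^v_t]\le3c/\ell\quad\text{for all }t.
\end{align}

\begin{lemma}\label{lem:flood}
Keep each call independently with probability $\frac12$. The probability that $c\ge1$ minislots contain no chain of kept calls from $S$ to $v\notin S$ is at most $2^{|S|}\Prob(T_{S,v}>c/8)$.
\end{lemma}

\begin{Proof}
Reveal the minislots backward, and let $A$ be the set of nodes with a kept chain to $v$. In each step, every $y\notin A$ joins independently with probability $\lambda_y(A)/2$. The set of nodes within distance $i$ of $v$ under the geometric lengths $\lceil2\omega_e\rceil$ evolves in the same way, with the smaller probabilities $1-e^{-\lambda_y(A)/2}$. Since $\lambda_y$ is increasing, the first set can be coupled to contain the second.

Put $t=c/8$ and $j=\lceil6t\rceil$. A path with weight at most $t$ and fewer than $j$ links has rounded length at most $c$. So it suffices to bound the probability of the event $\mathcal A$ that no such path leads from $S$ to $v$.

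Let $\mathcal A_u$ be the event that every self-avoiding path of $j$ links from $u$ has weight above $t$. A given path has weight at most $t$ with probability at most $(t^j/j!)\prod_ep_e$. These products sum to at most $1$ over the paths from $u$, so
\begin{align}\label{eq:hops}
\Prob(\mathcal A_u^c)\le t^j/j!\le(e/6)^j\le\tfrac12.
\end{align}
The events $\mathcal A$ and $\mathcal A_u$, $u\in S$, are increasing in the weights, and together they imply $T_{S,v}>t$. Increasing events of independent variables are positively correlated \cite{Harris}. Hence $\Prob(T_{S,v}>t)\ge2^{-|S|}\Prob(\mathcal A)$.
\end{Proof}

\begin{Proof}[Proof of the upper bound in Theorem~\ref{thm:single}]
We use the method of \cite{Haeupler}. Let $\mu$ be a nonzero binary vector indexed by the pieces. A node \emph{knows} $\mu$ if it has a coefficient vector that is not orthogonal to $\mu$. A node that knows every such $\mu$ has full rank and decodes.

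Given the past, a packet sent by a node that knows $\mu$ is not orthogonal to $\mu$ with probability $\frac12$. Regard such calls as kept, and toss fair coins for the calls of nodes that do not know $\mu$. Knowledge of $\mu$ then follows every kept chain. If $S_\mu$ is any nonempty set of nodes that know $\mu$ when the cycle starts, Lemma~\ref{lem:flood} gives
\begin{align}\label{eq:fail}
\Prob(v\text{ fails to decode})\le\sum_{\mu\ne0}2^{|S_\mu|}\,\Prob(T_{S_\mu,v}>c/8).
\end{align}
Take $S_\mu=\{0\}$, and let $c$ be the least multiple of $\ell$ with $c\ge64M$. By Markov's inequality, the sum is at most $2^{\ell+1}8^{-\ell}\le\frac12$. The least weight of a link leaving the source is exponential with rate at most $1$, so $M\ge\ell/e$ and $c\le67M$. Now apply (\ref{eq:cycle}).
\end{Proof}

The scheme of \cite{KU} pauses the source and discards unfinished versions at the end of each cycle. Theorem~\ref{thm:single} shows that, with RLC, these simplifications cost only a constant factor on every network.

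\section{Gossiping with Multiple Files}\label{sec:multi}

Now let there be $k$ independent files, generated at $r$ distinct source nodes. Each file has $\ell$ slices and is updated in every slot. Every user wants every file and is reachable from every source. Sources may be users, but we exclude the trivial case where the only source is the only user. The maximum in $\Delta^*$ now runs over users and files. For a nonempty set $S$ of sources, let $k(S)$ be the number of files they generate, and define
\begin{align}
M=\max_{v\in U}\ \max_S\ \|T_{S,v}\|_{\ell k(S)}.
\end{align}

\begin{theorem}\label{thm:multi}
There is a universal constant $C$ such that
\begin{align}\label{eq:multi}
\frac M{8\ell}\le\Delta^*\le C\Big(1+\frac{\ln r}{\ell}\Big)\frac M\ell .
\end{align}
In particular, $\Delta^*=\Theta(M/\ell)$ if $\ell\ge\ln r$. For every $\ell\ge1$ and $r\ge2$, there is a network with $k=r$ and $\Delta^*\ge\frac{\ln r}{24\ell}\cdot\frac M\ell$.
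\end{theorem}

\begin{Proof}
\emph{Lower bound.} Fix $v\notin S$ and take $q=\ell k(S)$ in Lemma~\ref{lem:cut}. Count as new only versions of files generated in $S$. The proof of (\ref{eq:info}) is unchanged. The expected number of these files for which $v$ holds a new version is thus at most $\E[\min\{F,q\}]/\ell\le k(S)/2$. Each of the others has age at least $N_t$. Hence some file has average age at least $(w+1)/(2\ell)\ge\|T_{S,v}\|_q/(8\ell)$.

\emph{Upper bound.} Run RLC on all $k\ell$ pieces. In (\ref{eq:fail}), let $S_\mu$ be the set of sources of the pieces in the support of $\mu$. At most $2^{\ell k(S)}$ vectors have $S_\mu=S$. Put $j=1+\lceil\log_8(3r)/\ell\rceil$, and let $c$ be the least multiple of $\ell$ with $c\ge64jM$. Markov's inequality and (\ref{eq:restart}) give $\Prob(T_{S,v}>c/8)\le8^{-j\ell k(S)}$. Since $k(S)\ge|S|$, the failure probability is at most
\begin{align}
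\sum_{S\ne\emptyset}(4\cdot8^{-j})^{\ell|S|}\le\Big(1+\frac1{3r}\Big)^r-1<\frac12.
\end{align}
Again $M\ge\ell/e$, so (\ref{eq:cycle}) gives the upper bound.

\emph{Sharpness.} We use index coding with random side information \cite{BBJK}. Take $r$ sources with one file each, two relays $a,a'$, and $N$ users of each type $f\in\{1,\dots,r\}$. Every source links to $a$, relay $a$ links to $a'$, and $a'$ links to every user. Source $f$ also links to every user whose type is not $f$. All links have probability $\epsilon=1/(2rN)$.

Consider a user of type $f$. If $S=\{f\}$, there is a path of three links from $S$ to it. Any other $S$ has at least $|S|/2$ direct links to it. Hence $M\le3\ell/\epsilon$.

Take a window of $w=\lfloor\ln r/(4\epsilon)\rfloor$ minislots, with new versions defined as before. A link is silent in it with probability $\delta=(1-\epsilon)^w$, which tends to $r^{-1/4}$ as $N\to\infty$. For a user, let $Q$ be the set of sources that do not call it in the window. Let $\pi$ be the law of a set that contains each source independently with probability $\delta$. For type $f$, the law of $Q$ is $\pi_f(Q)=\pi(Q)\mathbf 1\{f\in Q\}/\delta$.

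Two given links from one source are both silent with probability $(1-2\epsilon)^w$, which tends to $r^{-1/2}$. The sets $Q$ of two users are therefore asymptotically independent. By Chebyshev's inequality, we can fix $N$ so large that $\delta\ge r^{-1/3}$ and the following holds with probability at least $\frac45$: for all $f$ and $Q$, at most $2N\pi_f(Q)$ users of type $f$ have the set $Q$.

Condition on such an $\Omega$ and on the versions that are not new. Let $W_f$ denote the new versions of file $f$. Let $\Gamma$ be the payloads of the $K$ calls from $a$ to $a'$ in the window. The data of a user are a function of $\Gamma$ and $W_{Q^c}$. Holding a new version of $f\in Q$ fixes $\ell b$ of the uniform bits of $W_f$, so this event has probability at most $I(W_f;\Gamma\mid W_{Q^c})/(\ell b)$. The files are independent, and so
\begin{align}
\sum_{f\in Q}I(W_f;\Gamma\mid W_{Q^c})\le I(W_Q;\Gamma\mid W_{Q^c})\le Kb .
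\end{align}
Average this over $Q\sim\pi$. It follows that the expected fraction of users holding a new version of their own type is at most $2K/(\delta r\ell)$.

Since $\E[K]\le\frac14\ln r$, the unconditional expected fraction is at most $\frac15+\frac12r^{-2/3}\ln r<\frac12$. Therefore $\Delta^*\ge(w+1)/(2\ell)\ge\ln r/(8\epsilon\ell)$. The bound $1/\epsilon\ge M/(3\ell)$ completes the proof.
\end{Proof}

\section{Gossiping in Symmetric Networks}\label{sec:sym}

Let $G$ be a connected simple undirected graph with $n\ge2$ nodes. Suppose that it is \emph{vertex-transitive}, that is, any node can be mapped to any other by an automorphism. All its nodes are users, and each calls a uniformly random neighbor. Thus $p_{xy}=1/d$ on edges, where $d$ is the degree. Let $R$ be the expected number of rounds in which these calls spread one rumor to all nodes.

Let $\sigma_j$ be the time at which the process $B_s$ on $G$ reaches $j$ nodes. For $1\le m\le n$, the mean passage time to the $m$ nearest nodes is
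\begin{align}
Z_m=\frac1m\sum_{j=1}^m\sigma_j=\int_0^\infty\Big(1-\frac{|B_s|}m\Big)_+ds,
\end{align}
and we put $\tau_m=\E[Z_m]$.

\begin{theorem}\label{thm:sym}
The following hold for all such $G$ and all $k,\ell\ge1$, with universal constants.

(a) If the $k$ files are generated at arbitrary nodes of $G$, then
\begin{align}
\Delta^*=\Theta\Big(k+\frac R\ell\Big).
\end{align}
Moreover, $R=\Theta(\tau_n)$, and RLC delivers all $k\ell$ pieces to all nodes in $O(k\ell+R)$ minislots with probability at least $1-1/n$.

(b) If all files are generated at one external source, which calls a uniformly random node of $G$ in each minislot, then
\begin{align}
\Delta^*=\Theta\Big(\min_{1\le m\le n}\Big\{\frac{kn}m+\frac{\tau_m}\ell\Big\}\Big).
\end{align}
\end{theorem}

The moment law reduces this theorem to a bound on high moments of passage times. Following a fixed path loses a factor $d$, since each edge has mean weight $d$. The next result avoids this loss.

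\begin{theorem}\label{thm:tail}
For all such $G$ and all $1\le m\le n$,
\begin{align}
\ln\E\big[e^{Z_m/16}\big]\le200(\tau_m+1).
\end{align}
Consequently, $\|Z_m\|_q=O(\tau_m+q)$ for all integers $q\ge1$.
\end{theorem}

The idea is to bound the exponential moment by the \emph{mean} growth time of a process that refuses nodes of large gain. Symmetry will show that such nodes soon become acceptable, so refusing them costs only a constant factor.

\begin{Proof}
On $G$ we use one weight of rate $1/d$ per undirected edge, which does not change the law of $B_s$. Apply Lemma~\ref{lem:pot} with $\kappa(A)=\frac1{16}(1-|A|/m)_+$, a nonincreasing convex function of $|A|$. Then $h(\{v\})=\E[e^{Z_m/16}]$. The edge connectivity of a connected vertex-transitive graph equals its degree \cite[Lemma~3.3.3]{GR}. So $B_s$ leaves every proper subset at rate at least $1$, and $h$ is finite. It is also invariant under automorphisms.

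Call $y$ \emph{blocked} at $A$ if $g_y(A)>1$. Such a node lies outside $A$. Lemma~\ref{lem:pot} gives two facts for nonempty $A$:
\begin{itemize}
\item[(i)] At most $d/8$ edges join $A$ to nodes blocked at $A$.
\item[(ii)] A node blocked at $A$ is blocked at every nonempty subset of $A$.
\end{itemize}
Call an edge $xy$ \emph{light} if $y$ is not blocked at $\{x\}$. This is symmetric in $x$ and $y$, because $h(\{x\})=h(\{y\})$. By (i), every node has at least $7d/8$ light edges.

\emph{Step 1: A restricted process.} Let $\omega'$ and $\omega''$ be independent copies of the weights. Grow a set $\tilde B_s$ from $\{v\}$ as follows. An edge $xy$ is activated at the first time when $x\in\tilde B_s$, $y\notin\tilde B_s$, and $y$ is not blocked at $\tilde B_s$. After a further time $\min\{\omega'_{xy},\omega''_{xy}\}$, node $y$ joins, if it has not already done so.

By (ii) and memorylessness, $\tilde B_s$ is a Markov chain that adds each unblocked $y$ at rate $2\lambda_y$. By (i) and the edge connectivity, it reaches all nodes, where $\ln h=0$. By (\ref{eq:drift}), $\ln h(\tilde B_s)$ decreases at a mean rate of at most $4\kappa(\tilde B_s)$. Hence
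\begin{align}\label{eq:restricted}
\ln h(\{v\})\le4\,\E\int_0^\infty\kappa(\tilde B_s)\,ds=\tfrac14\E[\tilde Z_m].
\end{align}
Here $\tilde Z_m$ is the average of the $m$ smallest joining times $\tilde T_u$.

Let $L_s(x)$ be the ball of radius $s$ around $x$ in the graph of light edges with weights $\omega''$. For a neighbor $y$ of $x$, let $D_{xy}$ be the first time $s$ at which $y$ is not blocked at $L_s(x)$. Light edges are activated without delay, so $\tilde B_{\tilde T_x+s}\supseteq L_s(x)$. By (ii), every edge satisfies
\begin{align}\label{eq:step}
\tilde T_y\le\tilde T_x+D_{xy}+\omega'_{xy}.
\end{align}
The delays $D_{xy}$ are independent of $\omega'$. Put $\bar D_{xy}=\E[D_{xy}]$.

\emph{Step 2: Few edges have a long delay.} Let $\beta_s(x)$ be the number of neighbors $y$ of $x$ with $D_{xy}>2s$. If $x\in L_s(z)$, then $L_s(z)\subseteq L_{2s}(x)$, so all these neighbors are blocked at $L_s(z)$. By (i), for every $z$,
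\begin{align}
\sum_{x\in L_s(z)}\beta_s(x)\le d/8.
\end{align}
We now use a mass transport argument. Sum over $z$, and note that $x\in L_s(z)$ if and only if $z\in L_s(x)$. Taking expectations and using transitivity gives
\begin{align}\label{eq:transport}
\E\big[|L_s(x)|\,\beta_s(x)\big]\le d/8.
\end{align}

While $L_s(x)$ has $i\le d/2$ nodes, it grows at rate at least $i(7d/8-i)/d\ge i/4$. A pure birth process with rates $i/4$ has, at time $s$, a geometric size with parameter $e^{-s/4}$. Thus $\Prob(|L_s(x)|\le j)\le je^{-s/4}$ for real $0<j\le d/2$. With $j=\min\{d/2,e^{s/8}\}$, inequality (\ref{eq:transport}) yields
\begin{align}
\E[\beta_s(x)]\le\frac d{8j}+dje^{-s/4}\le\frac14+\frac98de^{-s/8}.
\end{align}
By (ii), inequality (\ref{eq:restart}) applies to $D_{xy}$. So $\bar D_{xy}>4s$ implies $\Prob(D_{xy}>2s)>\frac12$. The number of neighbors with $\bar D_{xy}>4s$ is therefore at most $\frac12+\frac94de^{-s/8}$. As it is an integer, it is at most $5de^{-s/8}$. Integrating this tail gives
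\begin{align}\label{eq:delay}
\frac1d\sum_{y\sim x}e^{\bar D_{xy}/64}\le1+\int_0^\infty\frac{e^{z/64}}{64}\,5e^{-z/32}\,dz=6.
\end{align}

\emph{Step 3: Fast paths collect little delay.} For a self-avoiding path $\gamma$ from $v$, let $\bar D(\gamma)$ and $\omega'(\gamma)$ be the sums along $\gamma$. Define
\begin{align}
\Xi=\max_\gamma\big\{\bar D(\gamma)-768\,\omega'(\gamma)\big\}.
\end{align}
Each edge has $\E[e^{-12\omega'_{xy}}]\le1/(12d)$. Summing over paths by their number of edges and using (\ref{eq:delay}), we get $\E[e^{\Xi/64}]\le\sum_{j\ge0}2^{-j}=2$. Hence $\E[\Xi]\le64\ln2<45$.

Let $\gamma_u$ be the $\omega'$-shortest path from $v$ to $u$. Summing (\ref{eq:step}) along it gives
\begin{align}
\E[\tilde T_u\mid\omega']\le\omega'(\gamma_u)+\bar D(\gamma_u)\le769\,\omega'(\gamma_u)+\Xi.
\end{align}
Average over the $m$ nodes nearest to $v$ under $\omega'$. This gives $\E[\tilde Z_m]\le769\tau_m+45$, and (\ref{eq:restricted}) proves the exponential bound. By Markov's inequality, $Z_m$ is stochastically at most $3200(\tau_m+1)+16\mathcal E$, which gives the moment bound.
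\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:sym}]
The process $B_s$ grows at rate at most $|B_s|$, so $\E|B_s|\le e^s$. For $m\ge2$, it follows that
\begin{align}\label{eq:log}
\tau_m\ge\int_0^{\ln m}(1-e^s/m)\,ds\ge\tfrac14\ln m.
\end{align}

(a) With undirected weights, $T_{u,v}\le\frac1n\sum_z(T_{u,z}+T_{z,v})$. The right side is a sum of two variables distributed as $Z_n$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:tail} give $\E[e^{T_{u,v}/32}]\le e^{200(\tau_n+1)}$. In (\ref{eq:fail}), let each $S_\mu$ consist of a single source. The probability that some node fails to decode is then at most
\begin{align}
n\,2^{k\ell+1}\exp\big(200(\tau_n+1)-c/256\big).
\end{align}
By (\ref{eq:log}), this is at most $1/n$ for some $c=O(k\ell+\tau_n)$. Hence $\Delta^*=O(k+\tau_n/\ell)$ by (\ref{eq:cycle}).

For the converse, take any source $u$. Then $M\ge\max_v\E[T_{u,v}]\ge\tau_n$. Next, some node $v$ generates at most $k/2$ files. Let $S$ consist of all sources other than $v$. The links into $v$ have total rate $1$, so $M\ge\|\mathcal E\|_{\ell k(S)}\ge k\ell/(2e)$. Theorem~\ref{thm:multi} gives $\Delta^*=\Omega(k+\tau_n/\ell)$.

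It remains to compare $R$ and $\tau_n$. Take $k=\ell=1$. We have shown that $O(\tau_n)$ rounds inform all nodes with probability at least $\frac12$, so $R=O(\tau_n)$. Plain rumor spreading in cycles of length $\lceil2R\rceil$ has age at most $3\lceil2R\rceil$ by (\ref{eq:cycle}). Every protocol has age at least $\tau_n/8$, so $\tau_n=O(R)$.

(b) Put $q=k\ell$ and $\Psi=\min_m\{\tau_m+qn/m\}$. By Theorem~\ref{thm:multi} with $r=1$, it suffices to show that $T=T_{0,v}$ satisfies $\|T\|_q=\Theta(\Psi)$. Given the growth process on $G$, the source is reached at rate $|B_s|/n$. We may therefore define $T$ by $\int_0^T|B_s|\,ds=n\mathcal E$, with $\mathcal E$ independent of that process.

For every $m$, we have $\sigma_{\lceil m/2\rceil}\le2Z_m$, and so $T\le2Z_m+2n\mathcal E/m$. Theorem~\ref{thm:tail} gives $\|T\|_q=O(\Psi)$.

If $\Psi<2q$, the lower bound follows from $T\ge\mathcal E$. Otherwise let $m=\lceil2qn/\Psi\rceil\le n$. Then $\E[\sigma_m]\ge\tau_m\ge\Psi/2$, so $\Prob(\sigma_m>\Psi/5)>\frac12$ by (\ref{eq:restart}). On this event, $\int_0^{\Psi/5}|B_s|\,ds\le(m-1)\Psi/5<qn$. Hence $\Prob(T>\Psi/5)\ge\frac12e^{-q}$, and $\|T\|_q\ge\Psi/(10e)$.
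\end{Proof}

\section{Examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:sym} on standard networks. For the complete graph and the hypercube, we use $R=\Theta(\log n)$ \cite{FPRU} and (\ref{eq:log}).

On a torus of fixed dimension $\nu$ with equal sides, $\tau_m=\Theta(m^{1/\nu})$ for $m\ge2$. For the upper bound, $m$ nodes lie within $O(m^{1/\nu})$ hops, each of mean weight at most $2\nu$. For the lower bound, at most $m/2$ nodes lie at fewer than $j$ hops for some $j=\Omega(m^{1/\nu})$. Then (\ref{eq:hops}) with $t=j/6$ gives $\Prob(Z_m\ge j/12)\ge\frac12$.

\begin{table}[t]
\caption{Order of the optimal version age for $k$ files with $\ell$ slices each. Constants in the last row depend on $\nu$.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Network & Sources in $G$ & External source\\
\hline
Complete, hypercube & $k+(\log n)/\ell$ & $k+(\log n)/\ell$\\
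Ring & $k+n/\ell$ & $k+\sqrt{kn/\ell}$\\
Torus, dimension $\nu$ & $k+n^{1/\nu}/\ell$ & $k+(kn/\ell^\nu)^{1/(\nu+1)}$\\
\hline
\end{tabular}
\end{table}

The first row contains both scalings of \cite{KU}. It also shows that push gossip needs order $\log n$ slices for constant age. The $O(n)$ age for $n$ unsliced files extends to every connected vertex-transitive graph. Indeed, a shortest path in a $d$-regular graph has at most $3n/d$ edges, each of mean weight $d$, so $\tau_n\le3n$.

For $k=\ell=1$, the last column agrees with the unsliced laws of \cite{Yates,BBU,SU,MM}. The ring shows why higher moments are needed for larger $\ell$. With an external source, its mean unsliced age is $\Theta(\sqrt n)$, and every cut between the source and a user has rate at least $1$. This suggests an age of order $1+\sqrt n/\ell$ for one file. The true order is $1+\sqrt{n/\ell}$, so constant age needs order $n$ slices.

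\section{Conclusion}

We showed that, in push gossip with fixed call probabilities and a new version in every slot, the optimal worst-user age of a file with $\ell$ slices is determined up to constants by the $\ell$th moment of the unsliced age. We extended this law to several sources, with an extra factor of optimal worst-case order, and evaluated it for uniform gossip on all connected vertex-transitive graphs. We did not optimize the constants, and our protocol needs a cycle length suited to the network. It remains open whether an uncoded protocol such as INTERLEAVE attains age $O(k+R/\ell)$ on all these graphs.

\end{document}
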